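# On the Minimax Cost of Differential Privacy for Bayesian Network Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the posterior of a discrete Bayesian network can be released under $\epsilon$-differential privacy. For Boolean networks with $m$ parameters and $n$ observations, Zhang, Rubinstein and Dimitrakakis (2016) bound the KL-divergence between exact and private posteriors by $O(mn\ln n)$. We show that, on every graph, the smallest loss that can be guaranteed for each dataset with probability $1-\delta$ is

$$\frac12\sum_i m_i\ln\Big(1+\frac{\nu}{m_i}\Big)+O(m),\qquad \nu=\min\Big\{n,\frac{m+\ln(1/\delta)}{\epsilon}\Big\},$$

where node $i$ has $m_i$ free parameters. The hidden constant depends only on the range of the prior parameters. Our mechanism releases a mixture of posteriors of thinned counts, and our lower bound applies to all private mechanisms. For $\epsilon\le1$ we also determine the minimax expected loss up to a constant factor. Direct Laplace perturbation of the posterior parameters loses exponentially more per parameter.

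## 1 Introduction

A statistician $\mathscr B$ has fitted a Bayesian network to sensitive records. She wants to hand her posterior to a third party $\mathscr A$, who may use it for prediction or as a prior for new data. Differential privacy forces her to hand over an approximation. We ask how good this approximation can be, and how the answer depends on the graph.

Zhang, Rubinstein and Dimitrakakis (2016) gave the first guarantee for this problem. On a network of $d$ Boolean variables, they add Laplace noise of scale $2d/\epsilon$ to each count, clip to $[0,n]$, and update the prior with the result. Their main utility result (their Theorem 1) bounds the KL-divergence by a quantity that grows faster than linearly in $n$. It comes with no lower bound.

The optimal loss is in fact bounded in $n$ and logarithmic in $1/\epsilon$. For $\epsilon\le1$ and $n\ge m/\epsilon$ it equals

$$\frac m2\Big(\ln\frac1\epsilon+H\Big)+O(m),\qquad H=\sum_i\frac{m_i}{m}\ln\frac{m}{m_i}.$$

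*Per parameter, the graph affects the cost of privacy only through the entropy $H$ of its table sizes, up to an additive constant.*

**Main Contributions.** We give a mechanism for discrete networks with any numbers of states (Theorem 1) and a matching lower bound (Theorem 2); see Table 1. Both are non-asymptotic and uniform over the graph, $n$, $\epsilon$ and $\delta$. The uniformity rests on a volume estimate: all parent configurations of a random network are simultaneously well populated with probability $e^{-O(m)}$ (Lemma 4). We also show that no sharper analysis of the mechanism of Zhang et al. could reach the optimal rate (Proposition 4).

| Mechanism | Result | KL loss |
|---|---|---|
| Laplace on updates | Zhang et al., Theorem 1 | $O\big(mn\ln n+\sqrt{mn\ln n\ln(1/\delta)}\big)$ w.p. $\ge1-\delta$ |
| Laplace on updates | Proposition 4 | $\ge m\,(c\min\{n,d/\epsilon\}-C)$ in expectation |
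| Algorithm 1 | Theorem 1 | $\le\Phi(\nu_\delta)+Cm$ w.p. $\ge1-\delta$ |
| Any $\epsilon$-DP mechanism | Theorem 2 | $\ge\Phi(\nu_\delta)-Cm$ w.p. $>\delta$ |

*Table 1: Loss on a worst-case dataset. The term $\Phi(\nu_\delta)$ is the sum displayed in the abstract.*

**Related Work.** The closest result is that of Zhang et al., and we know of no later worst-case KL bound for posteriors of general networks. Foulds et al. (2016) extend the Laplace mechanism to exponential families. They show that the divergence, taken in the opposite order, vanishes as $n\to\infty$ for a fixed model with data drawn from an interior parameter. Barthe et al. (2016) select a Beta posterior using the exponential mechanism.

Williams and McSherry (2010), Karwa, Kifer and Slavković (2015) and Bernstein and Sheldon (2018) account for privacy noise by averaging over the unobserved data. Awan, Chen and Molinari (2026) study large-sample approximations to such posteriors. We borrow the idea of averaging over plausible counts. Thinning resembles the tempering used in private posterior sampling (Wang, Fienberg and Smola 2015). Posterior sampling (Dimitrakakis et al. 2017) releases individual draws, whereas we release a whole distribution.

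Other work concerns point estimates. Roy Chowdhury, Rekatsinas and Jha (2020) divide the privacy budget unevenly among nodes, as we do. Ye, Feldman and Talwar (2025) obtain optimal KL rates for estimating a discrete data distribution, and Chen et al. (2026) study private Bayesian estimation.

Our function $\Phi$ has the form of the redundancy of universal coding, where Jeffreys' prior and the constant $\frac12$ are classical (Krichevsky and Trofimov 1981; Rissanen 1984; Clarke and Barron 1994). Our lower bound combines a counting argument of this kind with group privacy, as in Hardt and Talwar (2010). It also uses the pigeonhole idea behind Beck's (1981) partial colouring method, and a private Assouad argument (cf. Acharya, Sun and Zhang 2021).

## 2 Problem Setting

### 2.1 Probabilistic Graphical Models

Let $X_1,\dots,X_d$ be the nodes of a directed acyclic graph, in topological order. Node $i$ has parents $\pi_i$ and states $\{0,\dots,q_i-1\}$, with $q_i\ge2$. Its conditional probability table has $M_i=\prod_{p\in\pi_i}q_p$ *rows* $\theta_{ij}$, one for each parent configuration $j$. The numbers of free parameters are

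$$m_i=(q_i-1)M_i,\qquad m=\sum_i m_i .$$

For Boolean variables, $m=\sum_i2^{|\pi_i|}$, as in Zhang et al.

Under the prior the rows are independent, with $\theta_{ij}\sim\mathrm{Dir}(\alpha_{ij})$ and all $\alpha_{ijv}\in[1/K,K]$. Throughout, $C,c>0$ and the constants in asymptotic notation depend only on $K$, and may change between lines.

A dataset $D$ consists of $n\ge1$ records, of which $N_{ijv}$ have $x_{\pi_i}=j$ and $x_i=v$. The posterior is

$$\xi_D=\bigotimes_{i,j}\mathrm{Dir}(\alpha_{ij}+N_{ij}).$$

We write $|a|$ for the sum of the entries of a non-negative vector $a$.

### 2.2 Differential Privacy and Utility

A mechanism $\mathcal M$ maps $D$ to a random probability measure on the parameter space. That measure need not be conjugate or a product.

**Definition 1** (Dwork et al. 2006). $\mathcal M$ is $\epsilon$-DP if $\mathbb P[\mathcal M(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in S]$ for all measurable $S$ and all $D,D'$ that differ in one record.

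The loss of a release $Q$ is $L(D,Q)=\mathrm{KL}(\xi_D\|Q)$, the order used in the proof of Zhang et al. We consider two minimax risks:

- $R_\delta$ is the infimum of those $R$ for which some $\epsilon$-DP mechanism has $\mathbb P[L(D,\mathcal M(D))>R]\le\delta$ for every $D$.
- $\bar R$ is the infimum of $\max_D\mathbb E\,L(D,\mathcal M(D))$ over $\epsilon$-DP mechanisms.

For $\nu>0$ and $\delta\in(0,1]$, define

$$\Phi(\nu)=\frac12\sum_i m_i\ln\Big(1+\frac\nu{m_i}\Big),\quad \Psi(\nu)=\sum_i\min\{m_i,\nu\},\quad \nu_\delta=\min\Big\{n,\frac{m+\ln(1/\delta)}\epsilon\Big\}.$$

In particular $\nu_1=\min\{n,m/\epsilon\}$. We have $\Psi\le m$. We also have $\Psi\le3\Phi$, because $\min\{1,x\}\le\log_2(1+x)$.

## 3 Privacy by Posterior Thinning

Updating the prior with noisy counts can give a posterior that is concentrated in the wrong place. Dividing the counts by the noise scale makes their errors of order one, and a mixture over nearby integers then absorbs those errors. Algorithm 1 does this, and moves towards the ordinary noisy update when all counts in a row are large.

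> **Algorithm 1: Laplace Mechanism with Thinned Updates**
>
> 1. **Input** data $D$, graph, prior, $\epsilon>0$, $\delta\in(0,1]$. Set $s=(m+\ln(1/\delta))/\epsilon$.
> 2. For each node with $m_i>n$, set $Q_{ij}=\mathrm{Dir}(\alpha_{ij})$ for all $j$.
> 3. For each node with $m_i\le n$, set $r_i=1+s/m_i$. For each of its rows $j$:
>    - let $y_v=N_{ijv}+Z_{ijv}$, with independent $Z_{ijv}\sim\mathrm{Lap}\big(2m/(\epsilon m_i)\big)$;
>    - let $\omega(u)\propto\exp\big(-\sum_v|u_v-y_v/r_i|\big)$ be a distribution on $u\in\{0,1,2,\dots\}^{q_i}$;
>    - let $\eta=r_i^2/\max\{r_i^2,\min_vy_v\}$;
>    - set $Q_{ij}=(1-\eta)\,\mathrm{Dir}(\alpha_{ij}+y)+\eta\sum_u\omega(u)\,\mathrm{Dir}(\tfrac12+u)$, omitting the first term if $\eta=1$.
> 4. **Output** $Q=\bigotimes_{i,j}Q_{ij}$.

The release is specified by at most $2m$ noisy counts. The coordinates of $u$ are independent under $\omega$, so sampling from $Q$ takes $O(m)$ one-dimensional draws. Each row remains a Dirichlet mixture when $\mathscr A$ updates it with new data.

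**Privacy.** Each table receives a share of the budget proportional to its size.

**Lemma 1.** *Algorithm 1 is $\epsilon$-DP.*

*Proof.* Replacing a record changes each table of counts by at most 2 in $\ell_1$ norm. The noisy table $i$ is therefore $(\epsilon m_i/m)$-DP. These budgets sum to at most $\epsilon$, and the remaining steps are post-processing. ∎

**Utility on Updates.** We measure the noise in a perturbed row by $w_{ij}=\sum_v(1+|Z_{ijv}|/r_i)$.

**Proposition 1.** *We have $\mathbb E\,w_{ij}\le3q_i$. With probability at least $1-\delta$, $\sum_{i,j}w_{ij}\le8m$.*

*Proof.* We can write $|Z_{ijv}|/r_i\le 2mE_{ijv}/(m+\ln(1/\delta))$, where the $E_{ijv}$ are at most $2m$ independent standard exponentials. This gives the first claim. Their sum $S$ has $\mathbb Ee^{S/2}\le4^m$. By Markov's inequality, $S\le3(m+\ln(1/\delta))$ with probability at least $1-\delta$. ∎

**Utility on Posterior.** The remaining results of this section are proved in Appendix A. The first says that thinning by a factor $r$ costs $\frac12\ln r+O(1)$ per parameter, even when some counts vanish.

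**Lemma 2.** *Let $\alpha\in[1/K,K]^q$, $N,u\in[0,\infty)^q$ and $r\ge1$. If $N_v/r-2\le u_v\le N_v/r$ for all $v$, then*

$$\mathrm{KL}\big(\mathrm{Dir}(\alpha+N)\,\|\,\mathrm{Dir}(\tfrac12+u)\big)\le\tfrac{q-1}2\ln r+Cq .$$

*For $u=0$ and arbitrary $N$, the divergence is at most $\frac{q-1}2\ln\big(1+\frac{|N|}{q-1}\big)+Cq$.*

**Lemma 3.** *Fix a perturbed row and drop the indices $i,j$. For every value of the noise,*

$$\mathrm{KL}\big(\mathrm{Dir}(\alpha+N)\,\|\,Q\big)\le Cw+\min\Big\{\tfrac{q-1}2\ln r,\ \tfrac{q-1}2\ln\Big(1+\tfrac{|N|}{q-1}\Big)+\tfrac{|N|}r\Big\}.$$

Summing over rows gives our main upper bound.

**Theorem 1.** *For every graph, $\epsilon>0$, $\delta\in(0,1]$ and dataset $D$, the output of Algorithm 1 satisfies*

$$L(D,Q)\le\Phi(\nu_\delta)+Cm$$

*with probability at least $1-\delta$. Moreover, $\mathbb E\,L(D,Q)\le\Phi(\nu_\delta)+C\Psi(n)$.*

By concavity, $\Phi(\nu_1)\le\frac m2\ln(1+d/\epsilon)$ for every $n$. The mechanism also remains consistent on well-populated rows.

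**Proposition 2.** *If a perturbed row has $N_{\min}=\min_vN_{ijv}\ge4r_i^2$, its expected loss is at most $Cq_i^2r_i^2/N_{\min}$.*

**Remark 1.** A single Dirichlet per row costs little more. Perturb every table, take $r_i=1+\frac{2m}{\epsilon m_i}\ln\frac{2m}\delta$, and release $\mathrm{Dir}(\frac12+u)$ with $u_v=\max\{0,y_v/r_i-1\}$. By a union bound, all $|Z_{ijv}|\le r_i$ with probability at least $1-\delta$. Lemma 2 then bounds the loss by $\Phi\big(\frac{2m}\epsilon\ln\frac{2m}\delta\big)+Cm$.

## 4 Limits of Private Posterior Release

We now show that Theorem 1 is optimal on every graph. Proofs are in Appendix B.

### 4.1 Balanced Networks

A hard dataset should spread its records over all rows of all tables. This is difficult to arrange because the parameters of one node determine which rows of its children are visited. Confining every parameter to a small neighbourhood of the uniform distribution would balance the rows, but at a cost per parameter that grows with the in-degree. The next lemma obtains balance at constant cost per parameter.

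For a set of nodes $J$, put $m_J=\sum_{i\in J}m_i$. Draw network parameters $\phi$ as follows. Rows of nodes in $J$ are independent and uniform on their simplices. Rows of other nodes equal $(1/q_i,\dots,1/q_i)$.

**Lemma 4.** *With probability at least $e^{-5m_J}$, we have $p_\phi(X_{\pi_i}=j)\ge1/(4M_i)$ for all $i\in J$ and all $j$.*

This yields datasets that lie close together, while few of their posteriors can be approximated by any one measure.

**Proposition 3.** *Let $0<\nu\le n$. There is a random dataset $D$, whose last $n-\lfloor\nu\rfloor$ records are all zero, such that for every fixed probability measure $Q$,*

$$\mathbb E\,e^{-L(D,Q)}\le\exp\big(-\Phi(\nu)+(K+9)\Psi(\nu)\big).$$

### 4.2 Minimax Utility

**Theorem 2.** *For every graph, $n\ge1$, $\epsilon>0$ and $\delta\in(0,\frac12]$,*

$$|R_\delta-\Phi(\nu_\delta)|\le Cm\qquad\text{and}\qquad|\bar R-\Phi(\nu_1)|\le Cm .$$

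*If $\epsilon\le1$, then also $c\,\Phi(\nu_1)\le\bar R\le C\,\Phi(\nu_1)$.*

**Corollary 1.** *If $\epsilon\le1$ and $n\ge m/\epsilon$, then $\bar R=\frac m2\big(\ln\frac1\epsilon+H\big)+O(m)$.*

*Proof.* Here $\nu_1=m/\epsilon\ge m_i$, and $0\le\ln(1+x)-\ln x\le\ln2$ for $x\ge1$. ∎

The unmodified Laplace mechanism is far from this rate.

**Proposition 4.** *On any Boolean network, add $\mathrm{Lap}(2d/\epsilon)$ noise to each count, clip to $[0,n]$ and update the prior. On the all-zero dataset, the expected loss is at least $m\,(c\min\{n,d/\epsilon\}-C)$.*

## 5 Worked Examples

We take Boolean variables, $\epsilon\le1$ and $n\ge m/\epsilon$.

### 5.1 Bayesian Naïve Bayes

With one class variable and $k$ features, $m=2k+1$ and $H=\ln k+O(1)$. Hence

$$\bar R=(k+\tfrac12)\ln(k/\epsilon)+O(k).$$

The guarantee of Zhang et al. is $O(kn\ln n)$. Their mechanism has worst-case expected loss $\Omega(k^2/\epsilon)$ once $k/\epsilon$ exceeds a constant.

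### 5.2 The Complete Graph

With no independence assumptions, $m_i=2^{i-1}$ and $H\le2\ln2$. Hence $\bar R=\frac m2\ln(1/\epsilon)+O(m)$, and $\bar R=\Theta(m)$ at $\epsilon=1$. The cost per parameter does not grow with $d$, because a few tables hold most of the parameters and receive most of the budget.

## 6 Conclusions

We have determined the minimax KL loss of private posterior release for every discrete Bayesian network, up to a constant per parameter. Laplace noise attains it, provided that the budget is divided by table size and the noisy counts are thinned before updating. Our analysis leaves open the exact $O(m)$ term, which can dominate when $\epsilon$ is large. The lower bound also uses pure differential privacy and does not cover approximate privacy.

## A Proofs for Posterior Thinning

Let $\psi$ be the digamma function and $g(x)=\ln x-\psi(x)$. Write Stirling's formula as $\ln\Gamma(x)=(x-\frac12)\ln x-x+\frac12\ln2\pi+\mu(x)$. It is standard that $g$ and $\mu$ are strictly decreasing on $(0,\infty)$, and that

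$$0<g(x)<\frac1x,\qquad0<\mu(x)<\frac1{12x},\qquad0<\psi'(x)\le\frac1x+\frac1{x^2}.$$

For $a,b\in(0,\infty)^q$, abbreviate $\mathrm{KL}(\mathrm{Dir}(a)\|\mathrm{Dir}(b))$ to $\mathrm{KL}(a\|b)$. With $\mathrm B(a)=\prod_v\Gamma(a_v)/\Gamma(|a|)$,

$$\mathrm{KL}(a\|b)=\ln\mathrm B(b)-\ln\mathrm B(a)-\sum_v(b_v-a_v)\big(\psi(a_v)-\psi(|a|)\big).$$

The terms involving $|a|$ and $|b|$ have non-positive sum, since $\ln\Gamma$ is convex. Taylor's formula for the other terms gives

$$\mathrm{KL}(a\|b)\le\sum_v\int_{a_v}^{b_v}(b_v-x)\psi'(x)\,dx.\tag{1}$$

Substituting Stirling's formula instead gives the identity

$$\begin{aligned}\mathrm{KL}(a\|b)={}&\frac{q-1}2\ln\frac{|a|}{|b|}+\sum_v\Big(b_v-\frac12\Big)\ln\frac{b_v|a|}{a_v|b|}\\&+\sigma(b)-\sigma(a)+\sum_v(b_v-a_v)\big(g(a_v)-g(|a|)\big),\end{aligned}\tag{2}$$

where $\sigma(a)=\sum_v\mu(a_v)-\mu(|a|)$ lies between $0$ and $\sum_v1/(12a_v)$.

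We also use the elementary fact that a non-negative unimodal function $f$ satisfies

$$\sum_{k\in\mathbb Z}f(k)\le\max f+\int f.\tag{3}$$

### A.1 Proof of Lemma 2

Apply (2) with $a=\alpha+N$ and $b=\frac12+u$. For both claims we have $b_v-a_v\le\frac12$, $0<g(a_v)-g(|a|)\le K$ and $\sigma(b)\le q/6$. Thus

$$\mathrm{KL}(a\|b)\le\frac{q-1}2\ln\frac{|a|}{|b|}+\sum_vu_v\ln\frac{b_v|a|}{a_v|b|}+Cq.$$

For the second claim, the sum vanishes and $|a|/|b|\le2K\big(1+\frac{|N|}{q-1}\big)$.

For the first claim, $a_v/r\le b_v+K+2$ and $|b|\ge q/2$. Therefore

$$\frac{|a|}{r|b|}\le1+\frac{(K+2)q}{|b|}\le2K+5,$$

and the first term is at most $\frac{q-1}2\ln r+Cq$. When $u_v>0$, the inequality $a_v\ge ru_v$ gives $rb_v/a_v\le1+1/(2u_v)$. Using $\ln(1+x)\le x$,

$$\sum_vu_v\Big(\ln\frac{rb_v}{a_v}+\ln\frac{|a|}{r|b|}\Big)\le\frac q2+\frac{|u|}{|b|}(K+2)q\le Cq.\qquad∎$$

### A.2 Proof of Lemma 3

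If $Q$ is a mixture giving weight $\lambda$ to $Q'$, then

$$\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|Q')+\ln(1/\lambda).\tag{4}$$

Let $\hat y=\min_vy_v$. Suppose that $\hat y\ge1$ and all $|Z_v|\le\hat y/2$. Then $\alpha_v+N_v$ and $\alpha_v+y_v$ are both at least $\hat y/2$, so $\psi'\le6/\hat y$ between them. By (1),

$$\mathrm{KL}(\alpha+N\|\alpha+y)\le\frac3{\hat y}\sum_vZ_v^2.\tag{5}$$

*Case $\eta<1/(2w)$.* Here $\hat y=r^2/\eta>2wr^2$, while $\sum_v|Z_v|\le rw$. So (5) applies, and (4) bounds the loss by $\ln2+3w/2\le Cw$.

*Case $\eta\ge1/(2w)$.* Here $\ln(1/\eta)\le w$. By (3), the normalising constant of $\omega$ is at most $3^q$, so

$$\ln\frac1{\omega(u)}\le q\ln3+\sum_v|u_v-y_v/r|.$$

For $u_v=\lfloor N_v/r\rfloor$ the last sum is at most $w$. For $u=0$ it is at most $w+|N|/r$. Apply (4) and Lemma 2 to each of these two components, and use $q\le w$. ∎

### A.3 Proof of Theorem 1

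Both measures are products, so the loss is the sum of the row losses.

For an unperturbed row, (1) and the bound $x\psi'(x)\le1+K$ for $x\ge1/K$ give $\mathrm{KL}(\alpha+N\|\alpha)\le(1+K)|N|$. An unperturbed table therefore contributes at most $(1+K)n$.

For perturbed tables, apply Lemma 3. If $s\le n$, the first entry of the minimum sums over table $i$ to $\frac{m_i}2\ln(1+s/m_i)$. If $s>n$, use the second entry. Since $\sum_j|N_{ij}|=n$, concavity bounds its sum by

$$\frac{m_i}2\ln\Big(1+\frac n{m_i}\Big)+\frac n{r_i},$$

and $n/r_i\le m_i\le\sum_jw_{ij}$. In both cases,

$$L(D,Q)\le\Phi(\nu_\delta)+C\sum_{i:\,m_i\le n}\sum_jw_{ij}+C\sum_{i:\,m_i>n}n.$$

Both claims now follow from Proposition 1 and $q_iM_i\le2m_i$. ∎

### A.4 Proof of Proposition 2

Let $z=\max_v|Z_v|$.

If $z\le N_{\min}/3$, then $\hat y\ge2N_{\min}/3\ge2z$ and $\eta\le3r^2/(2N_{\min})\le3/8$. By (4) and (5), the loss is at most $C(r^2+\sum_vZ_v^2)/N_{\min}$.

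Otherwise $z>N_{\min}/3>r\ge1$. Lemma 3 then bounds the loss by $Cqz\le3Cq\sum_vZ_v^2/N_{\min}$.

The noise scale is at most $2r$, so $\mathbb EZ_v^2\le8r^2$. Taking expectations proves the claim. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Lemma 4

Almost surely all entries of $\phi$ are positive, so the conditional probabilities below are defined.

For $i\in J$, list its parents from last to first as $p_1>\dots>p_k$. For each $\ell\le k$, each state $v$ and each configuration $z$, impose the *condition of level $\ell$*

$$p_\phi\big(X_{p_\ell}=v\mid(X_{p_{\ell+1}},\dots,X_{p_k})=z\big)\ge\frac{1-2^{-\ell}}{q_{p_\ell}},\tag{6}$$

and assign it to node $p_\ell$. Since $\prod_{\ell\ge1}(1-2^{-\ell})\ge\frac14$, these conditions imply the conclusion by the chain rule. Node $i$ generates $q_{p_\ell}\cdots q_{p_k}\le2^{1-\ell}M_i$ conditions of level $\ell$.

Reveal the tables in topological order. Fix a node $p$ and all earlier tables, and write $q=q_p$. Given its parents, $X_p$ is independent of its other predecessors. So the left side of each condition assigned to $p$ has the form

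$$\Lambda(\phi_p)=\sum_j\lambda_j\phi_{pjv},$$

where $\lambda$ is a probability vector determined by the earlier tables. If $p\notin J$, then $\Lambda=1/q$ and the condition holds.

Suppose $p\in J$, and let $E$ be the set of tables with all entries at most $2/q$. The first $q-1$ partial sums of a uniform row have density $(q-1)!$ on their ordered range. If the $v$-th partial sum is within $1/(2q)$ of $v/q$ for every $v$, then all entries of the row are at most $2/q$. This event has probability $(q-1)!\,q^{1-q}\ge e^{1-q}$. Hence $\mathbb P(E)\ge e^{-m_p}$.

On $E$, each $\Lambda$ takes values in $[0,2/q]$. For a condition of level $\ell$, cut this interval into $2^\ell$ equal pieces. By the pigeonhole principle, there is a set $S\subseteq E$ on which every $\Lambda$ stays in a single piece, and

$$\mathbb P(S)\ge e^{-m_p}\prod2^{-\ell}.$$

The product is over the conditions assigned to $p$.

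Fix $\phi^*\in S$, let $\bar\phi$ be the table with all entries $1/q$, and put

$$S'=\bar\phi+\tfrac12(S-\phi^*).$$

Elements of $S'$ have non-negative entries and unit row sums, so they are valid tables. On $S'$, each condition of level $\ell$ has $|\Lambda-1/q|\le2^{-\ell}/q$, so (6) holds. The space of tables has dimension $m_p$, so $\mathbb P(S')=2^{-m_p}\mathbb P(S)$.

These bounds hold whatever the earlier tables are. Multiplying over $p$, all conditions hold with probability at least

$$(2e)^{-m_J}\prod_{i\in J}2^{-M_i\sum_{\ell\ge1}\ell2^{1-\ell}}\ge(2e)^{-m_J}16^{-m_J}\ge e^{-5m_J}.\qquad∎$$

### B.2 Proof of Proposition 3

Put $t=\lfloor\nu\rfloor$, $J=\{i:m_i\le\nu\}$ and $\rho_i=\nu/m_i$. Define a law $U$ on datasets as follows. Draw $\phi$ as in Lemma 4, draw $t$ independent records from $p_\phi$, and append $n-t$ zero records.

Let $S_{ij}$ count those of the first $t$ records that have $x_{\pi_i}=j$. Set

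$$G_{ij}=\binom{S_{ij}+q_i-1}{q_i-1},\qquad G=\prod_{i\in J}\prod_jG_{ij}.$$

The required random dataset has law $G\,dU/\mathbb E_UG$.

*Step 1: the normalising constant.* If $S\sim\mathrm{Bin}(t,p)$, then $\mathbb E\frac1{S+1}\le\frac1{(t+1)p}$. Jensen's inequality gives $\mathbb E\ln(S+1)\ge\ln(\nu p)$. Also $G_{ij}\ge\big(\frac{S_{ij}+1}{q_i-1}\big)^{q_i-1}$. For $\phi$ in the event of Lemma 4, it follows that

$$\mathbb E_U[G\mid\phi]\ge\exp\mathbb E_U[\ln G\mid\phi]\ge\prod_{i\in J}(\rho_i/4)^{m_i}.$$

Consequently

$$\mathbb E_UG\ge e^{-5m_J}\prod_{i\in J}(\rho_i/4)^{m_i}.\tag{7}$$

*Step 2: a test function.* Write $a_{ij}=\alpha_{ij}+N_{ij}$, and define $F_D=\sum_{i\in J}F_{D,i}$ by

$$F_{D,i}(\theta)=\frac1{\rho_i}\sum_j\sum_{v\ge1}\big(a_{ijv}-|a_{ij}|\,\theta_{ijv}\big)^2.$$

Under $\mathrm{Dir}(a)$,

$$\mathbb E(a_v-|a|\theta_v)^2=\frac{a_v(|a|-a_v)}{|a|+1}\le a_v.$$

The zero records contribute nothing to states $v\ge1$, so $\sum_j\sum_{v\ge1}a_{ijv}\le Km_i+\nu$. Since $\rho_i\ge1$ on $J$, we get $\mathbb E_{\xi_D}F_D\le(K+1)m_J$.

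The Donsker–Varadhan inequality states that $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\ln\mathbb E_Qe^f$ for bounded $f$. With $f=-F_D$ it yields

$$e^{-L(D,Q)}\le e^{(K+1)m_J}\int e^{-F_D(\theta)}\,dQ(\theta).\tag{8}$$

*Step 3: counting.* Fix $\theta$ and $i\in J$. Under $U$, condition on the values of $X_1,\dots,X_{i-1}$ in all records. This fixes $S_{ij}$ and $|a_{ij}|$, and leaves the rows of $\phi_i$ independent and uniform.

A multinomial vector with a uniform prior is uniformly distributed over its possible values. So the count vectors of the first $t$ records in the rows $j$ are independent, each uniform over $G_{ij}$ possibilities. Each vector is determined by its entries $v\ge1$. Extending the sums over these entries to $\mathbb Z$ and using (3),

$$\mathbb E_U\Big[e^{-F_{D,i}(\theta)}\prod_jG_{ij}\,\Big|\,X_1,\dots,X_{i-1}\Big]\le\Big(\sup_x\sum_{k\in\mathbb Z}e^{-(k-x)^2/\rho_i}\Big)^{m_i}\le(3\sqrt{\rho_i})^{m_i}.$$

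The factor for node $i$ depends only on variables up to $i$. We may therefore apply this bound from the last node of $J$ to the first. Dividing by (7) gives, for every $\theta$,

$$\frac{\mathbb E_U[Ge^{-F_D(\theta)}]}{\mathbb E_UG}\le(12e^5)^{m_J}\prod_{i\in J}\rho_i^{-m_i/2}.\tag{9}$$

Finally, $\ln(1+\rho_i)\le\ln\rho_i+1$ on $J$, and $m_i\ln(1+\rho_i)\le\nu$ off $J$. Thus

$$\sum_{i\in J}\frac{m_i}2\ln\rho_i\ge\Phi(\nu)-\frac12\Psi(\nu).$$

Average (8) over $D$ and apply (9). The claim follows because $m_J\le\Psi(\nu)$ and $1+5+\ln12+\frac12<9$. ∎

### B.3 Proof of Theorem 2

For the constant-factor statement we need a bound that is useful when the tables are sparsely populated.

**Lemma B.1.** *For every integer $1\le t\le n$, we have $\bar R\ge c\,e^{-\epsilon}\,t\cdot\#\{i:m_i\ge4(t-1)\}$.*

*Proof.* In each row, pair the states as $\{0,1\},\{2,3\},\dots$, leaving at most one over. Call a row together with one of its pairs a *slot*. For a slot $\tau=(i,j,\{v,v+1\})$, set

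$$\zeta_\tau=\frac{\theta_{ij,v+1}}{\theta_{ijv}+\theta_{ij,v+1}},$$

with $0/0=0$. By the Gamma representation of the Dirichlet law, these ratios are independent Beta variables under $\xi_D$.

Order the slots by node, and arbitrarily within nodes. Data processing and the chain rule give $L(D,Q)\ge\sum_\tau L_\tau(D,Q)$, where

$$L_\tau(D,Q)=\mathbb E_{\zeta_{<\tau}\sim\xi_D}\,\mathrm{KL}\big(\xi_D(\zeta_\tau\in\cdot)\,\|\,Q(\zeta_\tau\in\cdot\mid\zeta_{<\tau})\big)\ge0.$$

Let $D$ consist of $t$ independent uniform records followed by zero records. Call one of the first $t$ records *isolated at $i$* if it falls in a slot $\tau$ of node $i$ that contains none of the other $t-1$. When $m_i\ge4(t-1)$, this has probability at least

$$\frac23\Big(1-\frac{2(t-1)}{q_iM_i}\Big)\ge\frac13.$$

Given such a record, obtain $D'$ by switching its value of $X_i$ to the other state of $\tau$. The posterior law of $\zeta_{<\tau}$ is unchanged. The two laws of $\zeta_\tau$ are $\mathrm{Beta}(\alpha+1,\beta)$ and $\mathrm{Beta}(\alpha,\beta+1)$ for some $\beta>0$. Here $\alpha\in[1/K,K]$, since zero records never use an odd state.

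The Hellinger affinity of these two laws is $\kappa(\alpha)\kappa(\beta)$, where

$$\kappa(x)=\frac{\Gamma(x+\frac12)}{\sqrt{\Gamma(x)\Gamma(x+1)}}<1.$$

By compactness of $[1/K,K]$, the affinity is at most $1-c$. The inequality $\mathrm{KL}(P\|Q)\ge\int(\sqrt{dP}-\sqrt{dQ})^2$ and the triangle inequality then give $L_\tau(D,Q)+L_\tau(D',Q)\ge c$ for every $Q$. By privacy,

$$\mathbb E\,L_\tau(D,\mathcal M(D))+\mathbb E\,L_\tau(D',\mathcal M(D'))\ge ce^{-\epsilon}.$$

For a fixed record and node, the switch is a measure-preserving involution of the event of isolation, and it preserves the slot. Distinct records isolated at $i$ occupy distinct slots. Averaging over $D$ and summing over records and nodes proves the lemma. ∎

*Upper bounds.* These follow from Lemma 1 and Theorem 1, taking $\delta=1$ for $\bar R$. When $\epsilon\le1$ we have $m/\epsilon\ge m_i$ for all $i$, so $\Psi(n)=\Psi(\nu_1)\le3\Phi(\nu_1)$.

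*Additive lower bounds.* Fix an $\epsilon$-DP mechanism $\mathcal M$ and $\nu\in(0,n]$. Let $D$ be as in Proposition 3, let $D_0$ be the all-zero dataset, and put $V(\nu)=\Phi(\nu)-(K+9)\Psi(\nu)$. Since $\mathcal M(D_0)$ is independent of $D$,

$$\mathbb E\,e^{-L(D,\mathcal M(D_0))}\le e^{-V(\nu)}.$$

In particular, $\mathbb P[L(D,\mathcal M(D_0))>V(\nu)-2]\ge1-e^{-2}$.

Each value of $D$ differs from $D_0$ in at most $\nu$ records. The laws of $\mathcal M(D)$ and $\mathcal M(D_0)$ are therefore within a factor $e^{\epsilon\nu}$ of each other. Writing $L=L(D,\mathcal M(D))$, we obtain

$$\mathbb E\,e^{-L}\le e^{\epsilon\nu-V(\nu)},\tag{10}$$

$$\mathbb P[L>V(\nu)-2]\ge e^{-\epsilon\nu}(1-e^{-2}).\tag{11}$$

Take $\nu=\nu_1$ in (10), so that $\epsilon\nu\le m$. Jensen's inequality gives

$$\bar R\ge V(\nu_1)-\epsilon\nu_1\ge\Phi(\nu_1)-Cm.\tag{12}$$

Markov's inequality gives $\mathbb P[L>V(\nu_1)-m-1]\ge1-e^{-1}>\delta$.

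Next take $\nu'=\min\{n,\ln(1/\delta)/(2\epsilon)\}$ in (11). Since $\delta\le\frac12$,

$$\mathbb P[L>V(\nu')-2]\ge\sqrt\delta\,(1-e^{-2})>\delta.$$

Each of these two probability bounds holds for some fixed value of $D$. Hence $R_\delta\ge\Phi(\max\{\nu_1,\nu'\})-Cm$. The claim follows because $\max\{\nu_1,\nu'\}\ge\nu_\delta/3$ and $\Phi(\nu/3)\ge\Phi(\nu)-\frac m2\ln3$.

*Constant-factor lower bound.* Let $\epsilon\le1$, and evaluate $\Phi$ and $\Psi$ at $\nu=\nu_1$. Either $\Psi=m$ or $\Psi\ge\nu$, and in both cases $\epsilon\nu\le\Psi$. By (12), $\bar R\ge\Phi-C_1\Psi$ with $C_1=K+10$. If $\Phi\ge2C_1\Psi$, we are done.

Otherwise, put $\gamma=e^{-8C_1}$ and $T=\{i:m_i\ge\gamma\nu\}$. Each $i\notin T$ contributes at least $4C_1m_i$ to $\Phi$, so

$$\sum_{i\notin T}m_i\le\frac{\Phi}{4C_1}\le\frac\Psi2.$$

It follows that $\nu|T|\ge\Psi/2\ge\Phi/(4C_1)$. Take $t=\lceil\gamma\nu/4\rceil\le n$. Every $i\in T$ has $m_i\ge4(t-1)$, so Lemma B.1 gives $\bar R\ge c\nu|T|\ge c\,\Phi$. ∎

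### B.4 Proof of Proposition 4

Fix a row, with exact parameters $a=(a_0,a_1)$ and released parameters $b=(b_0,b_1)$. On the all-zero dataset, $a_1\in[1/K,K]$ and $a_0\ge1/K$.

Apply (2) with $q=2$. The log-sum inequality gives $\sum_vb_v\ln\frac{b_v|a|}{a_v|b|}\ge0$. Also $\sigma(a)\le K/6$ and $a_vg(a_v)\le1$. Therefore

$$\mathrm{KL}(a\|b)\ge\frac12\ln\frac{a_0a_1/|a|}{b_0b_1/|b|}+b_1\big(g(a_1)-g(|a|)\big)-C.$$

Here $a_0a_1/|a|\ge1/(2K)$ and $b_0b_1/|b|\le b_1$. By compactness, $g(a_1)-g(|a|)\ge g(a_1)-g(a_1+1/K)\ge c$. The row loss is thus at least $cb_1-\frac12\ln b_1-C$, which is at least $cb_1-C$ after adjusting the constants.

The noise exceeds its scale with probability $1/(2e)$, so $\mathbb E\,b_1\ge\min\{n,2d/\epsilon\}/(2e)$. Summing over the $m$ rows completes the proof. ∎
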